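\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Efficient Is Correntropy? Sharp Worst-Case Bounds for Regression with Mixture of Symmetric Stable Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correntropy based regression is known to learn at rates close to $n^{-1}$ when the noise is a mixture of symmetric stable distributions. We ask how many times more observations it needs than maximum likelihood with known noise, once its scale parameter has been tuned as well as possible. We answer this in finite-dimensional models as $n\to\infty$. For mixtures of $K$ centered Gaussians, the worst-case factor lies between $K$ and $K+7$. For stable components with exponents $\alpha_1,\dots,\alpha_K\in[1,2]$ and a loss made of $m$ kernels, it equals $m^{-1}\sum_i 1/\eta_{\alpha_i}$ up to an absolute additive constant, where $\eta_\alpha$ is explicit. For arbitrary exponents the same formula holds up to absolute constant factors. No other redescending loss with a tunable scale does as well on Gaussian mixtures for large $K$, so a minimax property characterizes the correntropy induced loss. Moreover, tuned correntropy never needs more than $4\sqrt2$ times as many observations as the best convex loss, and with enough kernels it retains at least half of the Fisher information. The proofs rest on the fact that the Fisher information of a Gaussian scale mixture $p$ is within a factor of three of $\|p'\|_2^2/p(0)$.
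\end{abstract}

\section{Introduction and Motivation}

Correntropy \cite{liu} measures the agreement of two random variables by the mean of a Gaussian kernel of their difference. Maximizing it is a popular way to fit regression models in impulsive noise. Feng and Ying \cite{fy} explained this popularity by modeling the noise as a mixture of $K$ symmetric stable distributions. They proved learning rates whose exponent does not depend on the mixture at all. The effect of the noise is therefore contained in the constant in front of the rate, and that constant is the subject of this paper.

\subsection{Formulating the Efficiency of Correntropy based Regression}

We observe $n$ independent copies $(x_i,y_i)$ of a pair satisfying $Y=f^\star(X)+\varepsilon$, where $\varepsilon$ is independent of $X$ and has density $p$. Maximum correntropy criterion based regression (MCCR) with $m$ kernels is the estimator
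\begin{equation}\label{erm}
f_{\mathbf z}\in\arg\min_{f\in\mathcal H}\sum_{i=1}^n\ell(y_i-f(x_i)),\qquad
\ell=\sum_{j=1}^m w_j\ell_{\sigma_j},\qquad
\ell_\sigma(t)=\sigma^2\big(1-e^{-t^2/\sigma^2}\big),
\end{equation}
where $w_j\ge0$ and $\sum_jw_j=1$. The case $m=1$ is the estimator of \cite{fy}. The case $m>1$ is known as mixture correntropy \cite{chen}.

Write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L^2(\R)$. The efficacy of a score function $\psi$ and the Fisher information of $p$ are
\[
J(\psi,p)=\frac{\ip{\psi}{-p'}^2}{\int\psi^2p},\qquad I(p)=\int\frac{p'^2}{p}.
\]
By the Cauchy--Schwarz inequality, $J(\psi,p)\le I(p)$. In a $d$-dimensional linear model, $n$ times the squared $L^2$ error of $f_{\mathbf z}$ converges in law to $\chi^2_d/J(\ell',p)$, while the efficient limit is $\chi^2_d/I(p)$; see \cite[Theorems 5.23 and 5.39]{vdv}. We define
\[
J_m(p)=\sup_\ell J(\ell',p),\qquad R_m(p)=I(p)/J_m(p),
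\]
where the supremum is over the losses in \eqref{erm}. We call $R_m(p)$ the \emph{cost} of MCCR. It is the factor by which optimally tuned MCCR must enlarge the sample to match maximum likelihood with known noise.

\subsection{Earlier Work on MCCR and on Efficiency}

Three lines of work are relevant here.
\begin{itemize}
\item Learning rates for MCCR are known for growing $\sigma$ \cite{fhsys,feng}, for shrinking $\sigma$ \cite{ffs}, and for fixed $\sigma$ with stable mixtures \cite{fy}. Deviation bounds under adversarial contamination are given in \cite{hns}. These results do not compare MCCR with the information bound of a given mixture.
\item Full asymptotic efficiency is attainable by estimating the score nonparametrically \cite{stone,bickel}. For mixtures of $K$ symmetric log-concave laws, Compton and Valiant \cite{cv} and Compton and Schramm \cite{cs} construct estimators from interval tests that lose at most a factor $K\,\mathrm{polylog}(n)$ in sample size. Their guarantees hold in finite samples, but they concern other estimators and exclude non-Gaussian stable components. Closest to our question is the work of Feng, Kao, Xu and Samworth \cite{fkxs}, who determine the best efficacy among \emph{convex} losses.
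\item Huber \cite{huber} characterized his loss by a minimax variance property. Shurygin observed that $\psi=-p'$ minimizes a different quantity, the variance sensitivity $\|\psi\|^2/\ip{\psi}{p'}^2$; see \cite{sms}. The same score arises in minimum $L^2$ distance estimation \cite{basu}, and for Gaussian $p$ it is a correntropy score. We will find that Shurygin's ratio governs the asymptotic variance itself in the worst mixtures.
\end{itemize}

\subsection{Motivation and Contribution}

The noise model of \cite{fy} has $K$ scales, whereas the loss $\ell_\sigma$ has one. This mismatch raises three problems which, to our knowledge, have not been studied.
\medskip

\noindent\textbf{Problem I: The cost of correntropy.} Is $R_1(p)$ bounded over all stable mixtures? If it is not, how does it grow with $K$ and with the heaviness of the tails, and how much do further kernels help?
\medskip

\noindent\textbf{Problem II: The shape of the kernel.} Would another redescending loss, such as Tukey's biweight or the Cauchy loss, have a smaller worst-case cost?
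\medskip

\noindent\textbf{Problem III: Correntropy against convex losses.} MCCR outperforms Huber regression in the experiments of \cite{fy}. Could some other stable mixture reverse this by a large factor?
\medskip

Our answers are as follows.
\begin{itemize}
\item The cost $R_1(p)$ is determined, up to absolute constants, by one angle in $L^2(\R)$ (Theorem \ref{single}). We find the worst case of $R_m$ up to an additive constant when all exponents are at least one, and up to constant factors otherwise (Theorem \ref{worst}). For Gaussian mixtures it is $K/m+O(1)$, uniformly in $K$ and $m$.
\item On Gaussian mixtures, correntropy is the only redescending loss with worst-case cost $(1+o(1))K$, and none has cost below $K$. For $\alpha$-stable mixtures the same role is played by the negative of the stable density (Theorem \ref{minimax}).
\item No convex loss beats tuned correntropy by more than a factor $4\sqrt2$, whatever the mixture. In the other direction the ratio is unbounded (Theorem \ref{convex}).
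\end{itemize}

Section \ref{sec2} proves the inequalities for stable mixtures on which the analysis rests. Section \ref{sec3} contains the main results. Section \ref{sec4} works out examples, and Section \ref{sec5} concludes.

\section{Mixture of Symmetric Stable Distributions and Its Fisher Information}\label{sec2}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $0<\alpha\le2$, let $q_\alpha$ be the density with characteristic function $e^{-|\xi|^\alpha}$. A \emph{dilate} of a density $q$ is a density $s^{-1}q(\cdot/s)$ with $s>0$.

\begin{definition}
The class $\mathcal S(\alpha_1,\dots,\alpha_K)$ consists of the densities $\sum_{i=1}^K\lambda_ip_i$, where $\lambda_i>0$, $\sum_i\lambda_i=1$, and $p_i$ is a dilate of $q_{\alpha_i}$. The class $\mathcal G$ consists of the Gaussian scale mixtures $p(t)=\E[S^{-1}\varphi(t/S)]$, where $S>0$ has finite negative moments of all orders.
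\end{definition}

Every stable mixture belongs to $\mathcal G$. Indeed, $q_\alpha$ is obtained by giving $S^2/2$ the Laplace transform $\exp(-u^{\alpha/2})$ \cite[Proposition 1.3.1]{st}. Its negative moments are finite because $\int_0^\infty u^{r-1}\exp(-u^{\alpha/2})\,du<\infty$ for $r>0$.

The correntropy scores, normalized in $L^2(\R)$ and indexed by logarithmic scale, are
\[
\gamma_x(t)=(2/\sqrt\pi)^{1/2}e^{-3x/2}\,t\exp(-e^{-2x}t^2/2),\qquad x\in\R.
\]
A Gaussian integral gives $\ip{\gamma_x}{\gamma_y}=k(x-y)$, where $k(x)=(\cosh x)^{-3/2}$. For $p\in\mathcal G$ we have $-p'=\|\varphi'\|\,\E[S^{-3/2}\gamma_{\log S}]$. Hence there is a finite positive measure $\nu_p$ such that
\[
\zeta_p:=-\frac{p'}{\|p'\|}=\int\gamma_y\,\nu_p(dy),\qquad
T_p(x):=\ip{\zeta_p}{\gamma_x}=\int k(x-y)\,\nu_p(dy).
\]
All inner products $\ip{\zeta_p}{\zeta_q}$ are positive.

\begin{definition}
For $p\in\mathcal G$, put
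\[
\eta(p)=\max_xT_p(x)^2,\qquad \kappa(p)=\nu_p(\R)^2,\qquad Q(p)=\|p'\|^2/p(0).
\]
We abbreviate $\eta_\alpha=\eta(q_\alpha)$ and $\kappa_\alpha=\kappa(q_\alpha)$.
\end{definition}

Thus $\eta(p)\in(0,1]$ is the squared cosine of the angle between $-p'$ and the nearest correntropy score, and $\eta_2=1$. Both $\eta$ and $\kappa$ are invariant under dilation. Since $1=\int T_p\,d\nu_p$, we have $\eta(p)\kappa(p)\ge1$.

The standard bounds $1/\E S^2\le I(p)\le\E S^{-2}$, see \cite{eg}, can be arbitrarily far apart. The next lemma locates $I(p)$ within a factor of three, and more precisely when $\eta(p)$ is small.

\begin{lemma}\label{fisher}
Every $p\in\mathcal G$ satisfies
\[
\text{\rm(a)}\ \ Q(p)\le I(p)\le3Q(p),\qquad
\text{\rm(b)}\ \ J(-p',p)\ge\tfrac12I(p),\qquad
\text{\rm(c)}\ \ I(p)\le\big(1+7\eta(p)\big)Q(p).
\]
\end{lemma}

\begin{proof}
Write
\begin{equation}\label{P}
P(t)=p(t)/p(0)=\int e^{-wt^2/2}\mu(dw)=e^{-L(t)},
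\end{equation}
where $\mu$ is a probability measure on $(0,\infty)$. The function $L$ is an increasing bijection of $[0,\infty)$. Laplace transforms are log-convex, so $L'(t)/t$ is nonincreasing. In particular $tL'(t)\le2L(t)$. With $M(r)=\int_0^\infty L'^2e^{-rL}\,dt$, we have
\[
I(p)=2p(0)M(1),\qquad Q(p)=2p(0)M(2),\qquad J(-p',p)=2p(0)M(2)^2/M(3).
\]

Fix $t>0$, and put $v(u)=L'(tu)/L'(t)$ and $c=8/25$. Since $v(u)\ge u$ on $(0,1)$,
\[
\int_0^1(v-c)^2\,du\ge\int_c^1(u-c)^2\,du=\frac{(1-c)^3}{3}\ge c^2.
\]
Thus $\int_0^1v\le a\int_0^1v^2$ with $a=25/16$, which says that $L(t)L'(t)\le a\int_0^tL'^2$.

Define $N$ by $N(L(t))=\int_0^tL'^2$. Then $N'(L(t))=L'(t)$, so $yN'(y)\le aN(y)$. In particular $N$ grows at most polynomially, and $M(r)=r\int_0^\infty e^{-ry}N(y)\,dy$. Let $m_1,m_2$ be the first two moments of the probability density proportional to $e^{-ry}N(y)$. Integration by parts gives $rm_1\le1+a$ and $rm_2\le(2+a)m_1$. Therefore
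\[
(\log M)'=\frac1r-m_1\ge-\frac ar,\qquad
(\log M)''=m_2-m_1^2-\frac1{r^2}\le\frac{(2+a)^2/4-1}{r^2}\le\frac{9}{4r^2}.
\]
The first inequality gives $M(1)\le2^aM(2)\le3M(2)$. Since $M(2)\le M(1)$, this proves (a). The second shows that $r^{9/4}M(r)$ is log-concave. Hence $M(2)^2\ge(3/4)^{9/4}M(1)M(3)$, and $(3/4)^{9/4}>1/2$ proves (b).

For (c), fix $t>0$ and choose $x$ with $e^{-2x}t^2=3/2$. For any $y$, writing $u=e^{-2y}t^2$,
\[
\frac{t\,\gamma_y(t)^2}{k(x-y)^2}=\frac{2}{\sqrt\pi}\,6^{-3/2}\Big(u+\frac32\Big)^3e^{-u}
\le\beta:=\frac2{\sqrt\pi}\Big(\frac3{2e}\Big)^{3/2}<0.463.
\]
Integrating $\gamma_y(t)\le\sqrt{\beta/t}\;k(x-y)$ against $\nu_p$ yields
\[
|P'(t)|\le\sqrt{H/t},\qquad H:=\beta\,\eta(p)Q(p)/p(0).
\]
It follows that $1-P(t)\le2\sqrt{Ht}$, that is, $1/t\le4H/(1-P)^2$. Insert this into the two bounds $L'P\le\sqrt{H/t}$ and $L'\le2L/t$. With $y=L(t)$, the result is
\[
L'P(1-P)\le2H\min\Big\{1,\frac{4y}{e^y-1}\Big\}.
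\]
Changing variables to $y$ and splitting the integral at $5/2$, we obtain
\[
I(p)-Q(p)=2p(0)\int_0^\infty L'^2P(1-P)\,dt
\le4\beta\Big(\frac52+\frac{14}{e^{5/2}-1}\Big)\eta(p)Q(p)\le7\eta(p)Q(p).\qedhere
\]
\end{proof}

We next estimate the constants of a single stable law.

\begin{lemma}\label{constants}
For $0<\alpha\le2$ we have $0.6\sqrt\alpha\le\eta_\alpha\le1.7\sqrt\alpha$ and $\kappa_\alpha\le2.2/\eta_\alpha$. If $\alpha\ge1$, then $1/\eta_\alpha\le\sqrt2$.
\end{lemma}

\begin{proof}
For $p\in\mathcal G$ with characteristic function $\widehat p$, let
\[
F_p(u)=e^{3u/2}\,\widehat p(e^u)=\E\big[S^{-3/2}F_\varphi(u+\log S)\big],\qquad W(p)=\|F_p\|_1^2/\|F_p\|^2.
\]
By Plancherel's theorem, $\ip{F_p}{F_q}=\pi\ip{p'}{q'}$. So $T_p(x)$ is the cosine between $F_p$ and $F_\varphi(\cdot+x)$, and
\begin{equation}\label{mellin}
\kappa(p)=\frac{W(p)}{W(\varphi)},\qquad \eta(p)\le W(\varphi)\frac{\|F_p\|_\infty^2}{\|F_p\|^2}.
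\end{equation}
For $p=q_\alpha$ and $z=3/(2\alpha)$,
\[
\|F_p\|_1=\Gamma(z)/\alpha,\qquad\|F_p\|^2=4^{-z}\Gamma(2z)/\alpha,\qquad\|F_p\|_\infty=(z/e)^z.
\]
The duplication formula gives $W(q_\alpha)=\frac43\sqrt\pi\,\Gamma(z+1)/\Gamma(z+\frac12)$. Let $r_0=\Gamma(\frac74)/\Gamma(\frac54)\in(1,1.02)$. The log-convexity of $\Gamma$ and the Stirling bound $\Gamma(x)\ge\sqrt{2\pi/x}\,(x/e)^x$ give, respectively,
\[
1/\eta_\alpha\le\kappa_\alpha\le\sqrt{z+1/2}\,/r_0,\qquad\eta_\alpha\le2r_0/\sqrt z.
\]
These imply the bounds on $\eta_\alpha$. Together with $\eta_\alpha\le1$, they also give
\[
\eta_\alpha\kappa_\alpha\le\min\big\{\sqrt{z+1/2},\,2\sqrt{1+1/(2z)}\big\}\le3/\sqrt2<2.2.\qedhere
\]
\end{proof}

The last lemma controls the interaction of two components. It is what makes the leading constant in Theorem \ref{worst} exact.

\begin{lemma}\label{pair}
For a dilate $q$ of $q_\alpha$, let $x_q$ maximize $T_q$, and put $g_q=\gamma_{x_q}/\sqrt{\eta_\alpha}$, so that $\ip{g_q}{\zeta_q}=1$.
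\begin{itemize}
\item[\rm(a)] For all $x$, we have $T_q(x)\ge\sqrt{\eta_\alpha}\,k(x-x_q)$.
\item[\rm(b)] If $q$ and $\tilde q$ are centered symmetric stable densities with exponents in $[1,2]$, then
\[
\ip{g_q}{\zeta_{\tilde q}}+\ip{g_{\tilde q}}{\zeta_q}\ge\ip{\zeta_q}{\zeta_{\tilde q}}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Put $\tau=\tanh(x-x_q)$. By the addition formula for $\cosh$,
\[
\chi(\tau):=\frac{\sqrt{\eta_\alpha}\,T_q(x)}{k(x-x_q)}
=\sqrt{\eta_\alpha}\int\big(\cosh(y-x_q)-\tau\sinh(y-x_q)\big)^{-3/2}\nu_q(dy).
\]
This function is convex on $(-1,1)$, with $\chi(0)=\eta_\alpha$ and $\chi'(0)=0$. This proves (a).

Now let $\alpha\ge1$, so that $z=3/(2\alpha)\in[\frac34,\frac32]$. We bound $\chi$ at the endpoints, and for this we may take $q=q_\alpha$. Put $A(\xi)=e^{-\xi^\alpha}$ and $B(\xi)=e^{-b\xi^2}$ with $b=e^{2x_q}/2$. Write $[U,V]=\int_0^\infty\xi^2UV\,d\xi$. Then
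\begin{equation}\label{twoforms}
\sqrt{[A,A][B,B]}\;T_q(x_q+h)=e^{3h/2}[A,B(e^h\cdot)]=e^{-3h/2}[A(e^{-h}\cdot),B].
\end{equation}
We have $[1,B]=2^{3/2}[B,B]$, $[A,1]=4^z[A,A]$, and $k(h)\sim2^{3/2}e^{-3|h|/2}$ as $|h|\to\infty$. Letting $h\to\pm\infty$ therefore gives
\[
\chi(1-)=\frac{[A,B]}{[A,A]},\qquad\chi(-1+)=4^{z-3/4}\frac{[A,B]}{[B,B]}.
\]
Give $\xi$ the probability density proportional to $\xi^2AB$. Both expressions in \eqref{twoforms} are stationary at $h=0$, which means that $\E[b\xi^2]=3/4$ and $\E[\xi^\alpha]=z$. By Jensen's inequality,
\[
\frac{[A,A]}{[A,B]}=\E\frac AB\ge e^{3/4-z},\qquad\frac{[B,B]}{[A,B]}=\E\frac BA\ge e^{z-3/4}.
\]
Hence $\chi(1-)\le e^{3/4}<2.15$ and $\chi(-1+)\le(4/e)^{3/4}<1.35$. By convexity,
\begin{equation}\label{chord}
\sqrt{\eta_\alpha}\,T_q(x)\le\Big(\frac74+\frac25\tanh(x-x_q)\Big)k(x-x_q).
\end{equation}

To prove (b), assume by symmetry that $x_q\ge x_{\tilde q}$. The functions $F_{\tilde q}$ and $F_\varphi$ are log-concave, so their correlation $T_{\tilde q}$ is log-concave. Thus $T_{\tilde q}'(x_q)\le0$. Integrating \eqref{chord} against $\nu_{\tilde q}$ and using $k'=-\frac32k\tanh$, we get
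\[
\sqrt{\eta_\alpha}\,\ip{\zeta_q}{\zeta_{\tilde q}}\le\tfrac74T_{\tilde q}(x_q)+\tfrac4{15}T'_{\tilde q}(x_q)\le\tfrac74T_{\tilde q}(x_q).
\]
That is, $\ip{g_q}{\zeta_{\tilde q}}\ge\frac47\ip{\zeta_q}{\zeta_{\tilde q}}$. With the roles exchanged, \eqref{chord} and $\tanh\le1$ give $\ip{g_{\tilde q}}{\zeta_q}\ge\frac{20}{43}\ip{\zeta_q}{\zeta_{\tilde q}}$. Finally, $\frac47+\frac{20}{43}>1$.
\end{proof}

\section{Efficiency of MCCR with Mixture of Symmetric Stable Noise}\label{sec3}

\subsection{Notations and Assumptions}

Our theorems are inequalities between the functionals $I$ and $J$. The following setting gives them their statistical meaning.

\begin{assumption}\label{A1}
The noise is independent of $X$, and its density $p$ belongs to $\mathcal S(\alpha_1,\dots,\alpha_K)$.
\end{assumption}

\begin{assumption}\label{A2}
We have $\mathcal H=\{\theta^\top\mathbf b(\cdot):\theta\in\Theta\}$, where $\Theta\subset\R^d$ is compact, $\mathbf b$ is bounded and continuous, and $\Sigma=\E[\mathbf b(X)\mathbf b(X)^\top]$ is invertible. The truth $f^\star$ corresponds to an interior point $\theta^\star$ of $\Theta$.
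\end{assumption}

The definition of $J_m(p)$ tunes the loss with knowledge of $p$. We first check that this knowledge is unnecessary, using the classical device of minimizing an estimated variance \cite{jaeckel,wang}. Let $\mathcal L_n$ be the set of losses in \eqref{erm} with all $\sigma_j\in[1/\log n,\log n]$. Fit the first $\lfloor\sqrt n\rfloor$ observations with the loss $\ell_1$, and let $\hat\varepsilon_i$ be their residuals. Choose $\hat\ell\in\mathcal L_n$ to maximize $(\sum_i\ell''(\hat\varepsilon_i))^2/\sum_i\ell'(\hat\varepsilon_i)^2$. Let $\hat\theta$ be the fit to the remaining observations with the loss $\hat\ell$.

\begin{proposition}\label{tuning}
Under Assumptions \ref{A1} and \ref{A2}, $\sqrt n(\hat\theta-\theta^\star)$ converges in law to $N(0,\Sigma^{-1}/J_m(p))$.
\end{proposition}

\begin{proof}
Let $\omega_n$ denote a sufficiently large fixed power of $\log n$. For $\ell\in\mathcal L_n$, the functions $\ell,\ell',\ell'',\ell'''$ are bounded by $\omega_n$, and $\ell',\ell''$ are $\omega_n$-Lipschitz in the weights and scales. Since $\E\ell_\sigma''(\varepsilon)=2\E(1+2S^2/\sigma^2)^{-3/2}$ and $J\le I$, both $\E\ell''(\varepsilon)$ and $\E\ell'(\varepsilon)^2$ are at least $1/\omega_n$. By \cite[Theorem 1]{fy} and the explicit constant in its proof, the excess risk of $\ell_\sigma$ is at least $c\min(1,\sigma^3)|\theta-\theta^\star|^2$, with $c>0$ independent of $\sigma$. So the excess risk of $\ell$ is at least $|\theta-\theta^\star|^2/\omega_n$.

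The pilot fit satisfies $\max_i|\hat\varepsilon_i-\varepsilon_i|=O_P(n^{-1/4})$. Hoeffding's inequality on a $1/n$-net of the weights and scales then shows that the averages of $\ell''(\hat\varepsilon_i)$ and $\ell'(\hat\varepsilon_i)^2$ have relative error $o_P(1)$, uniformly over $\mathcal L_n$. Hence $J(\hat\ell',p)\to J_m(p)$ in probability.

Condition on the first block. Hoeffding's inequality on a $1/n$-net of $\Theta$, with the excess risk bound, gives $|\hat\theta-\theta^\star|=O_P(n^{-1/5})$ uniformly in $\hat\ell$. Expanding the first-order condition now gives
\[
\big(\Sigma+o_P(1)\big)\sqrt n(\hat\theta-\theta^\star)=\frac{1}{\sqrt n\,\E\hat\ell''(\varepsilon)}\sum_{i>\sqrt n}\hat\ell'(\varepsilon_i)\mathbf b(x_i).
\]
The summands are centered by symmetry and are $O(\omega_n)$. Lyapunov's theorem finishes the proof.
\end{proof}

\subsection{The Cost of One Kernel for a Given Noise}

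\begin{theorem}\label{single}
For every $p\in\mathcal G$,
\[
\frac1{14\,\eta(p)}\le R_1(p)\le\min\Big\{\frac3{\eta(p)},\ \frac1{\eta(p)}+7\Big\}.
\]
In particular, $R_1(q_\alpha)$ is of exact order $\alpha^{-1/2}$.
\end{theorem}

\begin{proof}
Write $\eta,Q,I$ for their values at $p$. Since $p\le p(0)$, we have $J(\gamma_x,p)\ge T_p(x)^2Q$, and so
\begin{equation}\label{flat}
J_1(p)\ge\eta Q.
\end{equation}
The upper bounds now follow from Lemma \ref{fisher}(a) and (c).

For the lower bound, let $\psi=\gamma_x$ and $V=\int\psi^2p$, and recall \eqref{P}. For each $w$, the function $\psi e^{-wt^2/2}$ is a multiple of a correntropy score. Using Jensen's inequality and $e^{-wt^2}\le e^{-wt^2/2}$, we obtain
\[
\ip{\psi P}{-p'}\le\sqrt\eta\,\|p'\|\int\|\psi e^{-wt^2/2}\|\,\mu(dw)
\le\sqrt\eta\,\|p'\|\Big(\int\psi^2P\Big)^{1/2}=\sqrt{\eta QV}.
\]
By the Cauchy--Schwarz inequality and Lemma \ref{fisher}(c),
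\[
\ip{\psi(1-P)}{-p'}^2\le V\int\frac{p'^2}p(1-P)^2\le V(I-Q)\le7\eta QV.
\]
Thus $J_1(p)\le(1+\sqrt7)^2\eta Q\le14\eta I$. The last assertion follows from Lemma \ref{constants}.
\end{proof}

\subsection{The Worst-Case Cost of MCCR}

We now state the main result. Its constants do not depend on $K$, on $m$, or on the exponents.

\begin{theorem}\label{worst}
Let $\Lambda=\sum_{i=1}^K1/\eta_{\alpha_i}$, and let $\overline R_m$ be the supremum of $R_m(p)$ over $p\in\mathcal S(\alpha_1,\dots,\alpha_K)$.
\begin{itemize}
\item[\rm(a)] If all $\alpha_i\in[1,2]$, then
\[
\frac{\Lambda-1/2}{m}\le\overline R_m\le\frac\Lambda m+10-\frac3m.
\]
The term $1/2$ can be dropped if some $\alpha_i=2$. In particular, $K\le\overline R_1\le K+7$ for Gaussian mixtures.
\item[\rm(b)] For arbitrary $\alpha_i\in(0,2]$,
\[
\max\Big\{1,\frac\Lambda{14m}\Big\}\le\overline R_m\le\min\Big\{\frac{2.2\Lambda}m+8,\ \frac{6.6\Lambda}m+2\Big\}.
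\]
\end{itemize}
\end{theorem}

By Lemma \ref{constants}, $\Lambda$ is of order $\sum_i\alpha_i^{-1/2}$. This is therefore the number of kernels that is necessary and sufficient to guarantee a fixed positive efficiency. No fixed number suffices for all stable mixtures, although $\lim_{m\to\infty}R_m(p)\le2$ for each of them. A trade-off of similar form, between support size and number of messages, is known for quantized hypothesis testing \cite{pjl}.

We prove the lower bound for general losses, since this will also be needed for Problem II.

\begin{definition}\label{red}
A \emph{redescending score} is an odd, bounded function $\psi\in L^2(\R)$ that is nonnegative on $(0,\infty)$ and for which $\psi(t)/t$ has a positive finite limit at $0$. With $\psi_\sigma=\sigma\psi(\cdot/\sigma)$, put
\[
J^\psi(p)=\sup_{\sigma>0}J(\psi_\sigma,p),\qquad R^\psi(p)=\frac{I(p)}{J^\psi(p)},\qquad
\eta^\psi(p)=\sup_{\sigma>0}\frac{\ip{\psi_\sigma}{\zeta_p}^2}{\|\psi_\sigma\|^2}.
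\]
\end{definition}

This covers the correntropy, biweight, Hampel, Andrews, Cauchy, Geman--McClure and truncated quadratic losses. The cosine between one $L^2$ function and a rescaling of another is continuous in the scale, and tends to zero as the scale tends to $0$ or $\infty$. To see this, approximate both by continuous functions with compact support in $\R\setminus\{0\}$. In particular, the supremum defining $\eta^\psi(p)\in(0,1]$ is attained.

\begin{lemma}\label{spikes}
Let $\psi$ be a redescending score and let $p_1,\dots,p_K\in\mathcal G$. The supremum of $R^\psi$ over mixtures of dilates of $p_1,\dots,p_K$ is at least $1+\sum_{i=2}^K1/\eta^\psi(p_i)$.
\end{lemma}

\begin{proof}
We add to $p_1$ narrow bumps at widely separated scales. Each bump will contribute to the Fisher information, while a given $\sigma$ can use only one of them.

Let $J_0=J^\psi(p_1)\in(0,I(p_1)]$. For $i\ge2$ and $r\in(0,1)$, put $h_i(t)=a_ir^{i/2}p_i(t/r^i)$. Then $\|h_i'\|$ does not depend on $r$, and we choose $a_i>0$ so that
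\[
\|h_i'\|^2=J_0\,p_1(0)/\eta^\psi(p_i).
\]
Let $p=p_1+\sum_{i\ge2}h_i$. Both $I$ and $J$ are homogeneous of degree one in $p$, so there is no need to normalize it. We let $r\to0$.

All the derivatives have the same sign at each point, so $p'^2\ge p_1'^2+\sum_ih_i'^2$. Also $p\le p(0)$, and $p\to p_1$ uniformly. Fatou's lemma gives
\begin{equation}\label{infolower}
\liminf_{r\to0}I(p)\ge I(p_1)+\sum_{i\ge2}\frac{\|h_i'\|^2}{p_1(0)}\ge J_0\Big(1+\sum_{i\ge2}\frac1{\eta^\psi(p_i)}\Big).
\end{equation}

Fix $\delta\in(0,1)$, and choose $\sigma_0$ so that for all $\sigma\le\sigma_0$,
\[
\int\psi_\sigma^2p_1\ge(1-\delta)p_1(0)\|\psi_\sigma\|^2,\qquad\ip{\psi_\sigma}{-p_1'}\le\delta\|\psi_\sigma\|.
\]
The number $\ip{\psi_\sigma}{-h_i'}/\|\psi_\sigma\|$ is at most $\sqrt{J_0p_1(0)}$. It exceeds $\delta$ only if $\sigma/r^i$ lies in a compact subset of $(0,\infty)$ that does not depend on $r$. For small $r$ and any $\sigma$, this happens for at most one $i$. Since $p\ge p_1$,
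\[
J(\psi_\sigma,p)\le\frac{\big(\sqrt{J_0p_1(0)}+K\delta\big)^2}{(1-\delta)p_1(0)}\qquad(\sigma\le\sigma_0).
\]

For $\sigma\ge\sigma_0$, the assumptions on $\psi$ give $|\psi_\sigma(t)|\le C|t|$ everywhere and $|\psi_\sigma(t)|\ge c|t|$ on a fixed neighborhood of $0$. Hence $\int\psi_\sigma^2p_1$ is bounded away from zero, while $\ip{\psi_\sigma}{-h_i'}\le C\int h_i\to0$. Therefore $\sqrt{J(\psi_\sigma,p)}\le\sqrt{J_0}+o(1)$, uniformly in $\sigma\ge\sigma_0$.

As $\delta$ is arbitrary, $\limsup_{r\to0}J^\psi(p)\le J_0$. Together with \eqref{infolower}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{worst}]
\emph{Lower bounds.} Let $\psi=\sum_{j=1}^m\psi^{(j)}$ be a sum of nonnegative multiples of correntropy scores. The products $\psi^{(i)}\psi^{(j)}$ are nonnegative, so
\[
\ip{\psi}{-p'}^2\le m\sum_j\ip{\psi^{(j)}}{-p'}^2\le mJ_1(p)\sum_j\int(\psi^{(j)})^2p\le mJ_1(p)\int\psi^2p.
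\]
Thus $R_m\ge R_1/m$. Order the components so that $\eta_{\alpha_1}$ is largest. Lemma \ref{spikes} gives $\overline R_1\ge\Lambda+1-1/\eta_{\alpha_1}$. This proves the lower bounds in (a), because there $1/\eta_{\alpha_1}\le\sqrt2$. It also gives $\overline R_1\ge\Lambda/2$ whenever $K\ge2$. For $K=1$ in (b), use Theorem \ref{single}.

\emph{Upper bounds.} We use Maurey's sampling argument \cite{pisier}. Let $g=\int\gamma_x\,\pi(dx)$, where $\pi$ is a positive measure of total mass $D$. Draw $x_1,\dots,x_m$ independently from $\pi/D$, and put $\psi=\frac Dm\sum_j\gamma_{x_j}$. Then
\[
\E\psi=g,\qquad\E\int\psi^2P\le\frac{D^2}m+\Big(1-\frac1m\Big)\int g^2P.
\]
By the definition of $J_m$, we have $Q\ip{\psi}{\zeta_p}^2\le J_m\int\psi^2P$, where $Q$ and $J_m$ are evaluated at $p$. Taking expectations and applying Jensen's inequality gives
\begin{equation}\label{maurey}
\frac Q{J_m}\le\frac{D^2/m+(1-1/m)\int g^2P}{\ip{g}{\zeta_p}^2}.
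\end{equation}
Moreover, Lemma \ref{fisher}(c), \eqref{flat} and $J_1\le J_m$ imply
\begin{equation}\label{plusseven}
R_m(p)\le Q/J_m+7.
\end{equation}
For $p=\sum_i\lambda_ip_i$, write $\zeta_p=\sum_ic_i\zeta_{p_i}$ with $c_i>0$. The cross terms in $\|\zeta_p\|^2=1$ are positive, so $s:=\sum_ic_i^2\le1$.

For (b), take $g=\zeta_p$. Then $D^2=(\sum_ic_i\sqrt{\kappa_{\alpha_i}})^2\le2.2\Lambda$ by Lemma \ref{constants}. By Lemma \ref{fisher}(b),
\[
\int g^2P=\frac{Q}{J(-p',p)}\le\min\Big\{1,\frac{2Q}{I(p)}\Big\}.
\]
The first bound in (b) follows from \eqref{maurey} and \eqref{plusseven}. The second follows on multiplying \eqref{maurey} by $I(p)/Q\le3$.

For (a), take $g=\sum_ic_ig_{p_i}$, with $g_{p_i}$ as in Lemma \ref{pair}. Then $D^2=(\sum_ic_i/\sqrt{\eta_{\alpha_i}})^2\le s\Lambda$. Lemma \ref{pair}(b) gives
\[
\ip g{\zeta_p}\ge s+\sum_{i<j}c_ic_j\ip{\zeta_{p_i}}{\zeta_{p_j}}=\frac{1+s}2\ge\max\Big\{\sqrt s,\frac12\Big\}.
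\]
By Lemmas \ref{pair}(a) and \ref{constants}, $\ip{g_{p_i}}{\gamma_x}\le T_{p_i}(x)/\eta_{\alpha_i}\le\sqrt2\ip{\zeta_{p_i}}{\gamma_x}$ for every $x$. Hence $\int g^2P\le\|g\|^2\le\sqrt2\ip g{\zeta_p}$. Now \eqref{maurey} yields
\[
Q/J_m\le\Lambda/m+2\sqrt2\,(1-1/m),
\]
and \eqref{plusseven} completes the proof.
\end{proof}

\begin{remark}\label{smallalpha}
Part (a) is false for small exponents, because overlapping components are then worse than separated ones. Let $F=F_{q_\alpha}$, let $u_0$ be its maximizer, and put $z=3/(2\alpha)$ and $l=1/(\alpha\sqrt z)$. As $\alpha\to0$, we have $l\to\infty$ and
\[
F(u_0+lv)/F(u_0)=\exp\big\{-z\big(e^{v/\sqrt z}-1-v/\sqrt z\big)\big\}\longrightarrow e^{-v^2/2}.
\]
The convergence is locally uniform and dominated by $e^{1-|v|}$, so it holds uniformly and in $L^2$. Consequently the inequality in \eqref{mellin} is asymptotically an equality for $q_\alpha$. Let $\bar p\in\mathcal S(\alpha,\alpha)$ have $F_{\bar p}$ proportional to $F+F(\cdot-5l)$. Since $e^{-v^2/2}+e^{-(v-5)^2/2}\le1+e^{-8}$, \eqref{mellin} gives
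\[
\liminf_{\alpha\to0}\frac{\eta_\alpha}{\eta(\bar p)}\ge\frac{2(1+e^{-25/4})}{(1+e^{-8})^2}>2.
\]
Apply Lemma \ref{spikes} to $q_\alpha$ and $(K-1)/2$ copies of $\bar p$. For every sufficiently small $\alpha$, this shows that $\liminf\overline R_1/\Lambda>1$ as $K\to\infty$ through odd values.
\end{remark}

\subsection{Comparison of Correntropy with Other Losses}

The cost $K$ cannot be avoided by changing the shape of the loss. The next theorem shows that any change makes it larger.

\begin{theorem}\label{minimax}
Fix $\alpha\in(0,2]$. For a redescending score $\psi$, let $\overline R^\psi_K$ be the supremum of $R^\psi$ over mixtures of $K$ dilates of $q_\alpha$. Then
\[
\overline R^\psi_K\ge1+\frac{K-1}{\eta^\psi(q_\alpha)}\ge K\quad\text{for every }\psi,
\qquad
\overline R^\psi_K\le K+\frac7{\eta_\alpha}\quad\text{for }\psi=-q_\alpha'.
\]
Consequently, $\overline R^\psi_K/K\to1$ if and only if $\psi=-c\,q_\alpha'(\cdot/\sigma)$ almost everywhere for some $c,\sigma>0$. For $\alpha=2$ this is the correntropy induced loss. For $\alpha=1$ it is the Geman--McClure loss $t^2/(\sigma^2+t^2)$.
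\end{theorem}

\begin{proof}
The lower bound is Lemma \ref{spikes}. For the upper bound, let $\psi=-q_\alpha'$. Since $p\le p(0)$,
\[
J^\psi(p)\ge Q(p)\sup_q\ip{\zeta_p}{\zeta_q}^2,
\]
where $q$ ranges over the dilates of $q_\alpha$. As before, write $\zeta_p=\sum_ic_i\zeta_{p_i}$ with $\sum_ic_i^2\le1$. From $1=\sum_ic_i\ip{\zeta_p}{\zeta_{p_i}}$ we see that the supremum is at least $1/K$.

Integrating Lemma \ref{pair}(a) against $\nu_p$ gives $\ip{\zeta_p}{\zeta_q}\ge\sqrt{\eta_\alpha}\,T_p(x_q)$. Every real number occurs as $x_q$, so the supremum is also at least $\eta_\alpha\eta(p)$. By Lemma \ref{fisher}(c),
\[
I(p)\le Q(p)+7\eta(p)Q(p)\le(K+7/\eta_\alpha)J^\psi(p).
\]
Finally, the supremum defining $\eta^\psi(q_\alpha)$ is attained. It therefore equals one only when some $\psi_\sigma$ is proportional to $-q_\alpha'$.
\end{proof}

We turn to convex losses, whose scores are nondecreasing. The following bound is in the spirit of Hodges and Lehmann \cite{hl}. Unlike the cost relative to maximum likelihood, it involves neither $K$ nor the exponents.

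\begin{theorem}\label{convex}
For every $p\in\mathcal G$ and every nondecreasing $\psi$ with $0<\int\psi^2p<\infty$,
\[
J(\psi,p)\le2\pi\,p(0)^2\le4\sqrt2\,J_1(p).
\]
On the other hand, $J_1(p)/p(0)^2$ is unbounded on every class $\mathcal S(\alpha_1,\dots,\alpha_K)$ with $K\ge2$.
\end{theorem}

\begin{proof}
Let $A=\E S^{-1}=\sqrt{2\pi}\,p(0)$, and let $\Pi$ be the distribution function of $p$. Following the idea of \cite{fkxs}, we bound $p$ by a concave function of $\Pi$. The function $U=\varphi\circ\Phi^{-1}$ is concave, since $U'=-\Phi^{-1}$. As $S^{-1}$ is decreasing and $\varphi(t/S)$ is nondecreasing in $S$, Chebyshev's association inequality and Jensen's inequality give
\[
p(t)\le A\,\E\varphi(t/S)=A\,\E U(\Phi(t/S))\le A\,U(\Pi(t)).
\]
If $h$ is even, smooth, and decreases to zero on $(0,\infty)$, then $\ip\psi{-h'}=\int h\,d\psi$ by Tonelli's theorem. Applying this to $p$ and to $U\circ\Pi$, we obtain
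\[
0\le\ip\psi{-p'}\le A\,\E\big[\psi(\varepsilon)\Phi^{-1}(\Pi(\varepsilon))\big]\le A\Big(\int\psi^2p\Big)^{1/2},
\]
because $\Phi^{-1}(\Pi(\varepsilon))$ is standard normal. This is the first inequality.

For the second, conditioning on $S$ shows that
\begin{equation}\label{explicit}
J\big(te^{-u^2t^2/2},p\big)=\frac{\big(\E(1+u^2S^2)^{-3/2}\big)^2}{\E\big[S^2(1+2u^2S^2)^{-3/2}\big]}.
\end{equation}
Let $G(u)=\E[u(1+u^2S^2)^{-1/2}]$, so that $G(u)\le u$ and $G(\infty)=A$. The numerator in \eqref{explicit} is $G'(u)^2$. The denominator is at most $2^{-3/2}u^{-3}G(u)$, by the inequality $y^2(1+y)\le(y+\frac12)^3$ with $y=u^2S^2$. Setting $c^2=2^{-3/2}J_1(p)$, we get $(\sqrt G)'\le\frac c2u^{-3/2}$. Integration over $(c,\infty)$ gives
\[
\sqrt A\le\sqrt{G(c)}+\sqrt c\le2\sqrt c.
\]
Hence $A^2\le16c^2=4\sqrt2J_1(p)$.

For the last assertion, fix $q\in\mathcal S(\alpha_2,\dots,\alpha_K)$ and put $p=(1-r)q+q_{\alpha_1}(\cdot/r)$. As $r\to0$, $p(0)$ stays bounded, while $\|p'\|^2\ge\|q_{\alpha_1}'\|^2/r$. Thus $I(p)\to\infty$, and $J_1(p)\to\infty$ by Theorem \ref{worst}.
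\end{proof}

That convex losses cannot exploit a rare and very precise component is known; see \cite[Theorem 4.6]{cs} for a finite-sample version. The new part of Theorem \ref{convex} is that no mixture puts tuned correntropy at a comparable disadvantage.

\subsection{Comments on the Cost of MCCR}

Our first comment concerns the source of the cost. It comes from rare precise observations, and outliers alone cannot make it large. If $p$ is a Gaussian mixture whose narrowest component has weight $\lambda$, then for every $K$,
\begin{equation}\label{logbound}
R_1(p)\le8.2+0.3\log(1/\lambda).
\end{equation}
To prove this, rescale so that the smallest standard deviation is one. Then $\nu_p$ is supported on $[0,\infty)$, so $T_p(x)\le(2e^x)^{3/2}T_p(0)$. Also, $T_p(x)$ is proportional to $e^{-3x/2}\E(1+e^{-2x}S^2)^{-3/2}$, so $T_p(x)\le(2e^{-x})^{3/2}T_p(0)/\lambda$. Combining these with $T_p\le\sqrt{\eta(p)}$ and $\eta(p)\kappa(p)\ge1$ gives
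\[
\frac1{\eta(p)}\int k\le\frac{\nu_p(\R)}{\sqrt{\eta(p)}}\int k=\int\frac{T_p(x)}{\sqrt{\eta(p)}}\,dx\le\frac43+2\log2+\frac23\log\frac1\lambda.
\]
Since $\int k=\sqrt\pi\,\Gamma(\frac34)/\Gamma(\frac54)>2.39$, Theorem \ref{single} yields \eqref{logbound}. A cost of order $K$ thus requires a weight that is exponentially small in $K$.

Our second comment concerns scope. We let $n\to\infty$ for each fixed noise law before taking the worst case, and we work with finite-dimensional models. The results are not finite-sample bounds of the kind proved in \cite{fy,cv,cs}. By \eqref{logbound}, the worst Gaussian mixtures for large $K$ contain components that appear only in very large samples.

\section{Examples}\label{sec4}

The two stable laws singled out in \cite{fy} are the Gaussian and the Cauchy. For the latter, numerical maximization gives
\[
\eta_1=\max_{b>0}\frac{16(2b)^{3/2}}{\sqrt\pi}\Big(\int_0^\infty\xi^2e^{-\xi-b\xi^2}d\xi\Big)^2\approx0.957.
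\]
By Theorem \ref{worst}(a), each Gaussian component adds $1$ to the worst-case cost of one kernel, and each Cauchy component adds $1/\eta_1\approx1.045$, up to a total error of at most $7$.

For mixtures of $K$ Cauchy laws, the Cauchy loss $\log(1+t^2/\sigma^2)$ may look like the natural choice. Its score has Fourier transform proportional to $\operatorname{sign}(\xi)e^{-\sigma|\xi|}$, so
\[
\eta^\psi(q_1)=\max_{\sigma>0}\frac{8\sigma}{(1+\sigma)^4}=\frac{27}{32}.
\]
Theorems \ref{worst}--\ref{convex} then give the following worst-case costs for $K\ge2$.
\begin{center}
\begin{tabular}{ll}
\hline
Optimally tuned loss & Worst-case cost over $K$ Cauchy components\\
\hline
Geman--McClure & $K+O(1)$\\
Correntropy & $K/\eta_1+O(1)$, with $1/\eta_1\approx1.045$\\
Cauchy & at least $1+\frac{32}{27}(K-1)$\\
Best convex loss & $\infty$\\
\hline
\end{tabular}
\end{center}

Finally, consider the noise $0.9N(0,0.05^2)+0.1N(0,0.5^2)$ from the experiments of \cite{fy}. Here $I(p)\le\E S^{-2}=360.4$. Formula \eqref{explicit} with $u^2=2/\sigma^2$ gives an efficacy of about $318$ at $\sigma=0.2$, so $R_1(p)<1.14$. At $\sigma=0.01$, the value used there for a regularized kernel estimator, the efficacy is about $2.7$. In the setting of Assumption \ref{A2}, tuning as in Proposition \ref{tuning} would thus save a factor of more than $100$ in sample size.

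\section{Conclusion}\label{sec5}

We have determined how much information optimally tuned correntropy can lose under mixtures of symmetric stable noise. With $m$ kernels and exponents at least one, the worst-case cost is $m^{-1}\sum_i1/\eta_{\alpha_i}+O(1)$. On Gaussian mixtures with many components, every other redescending loss has a larger worst-case cost than a single Gaussian kernel. On every mixture, correntropy is within a factor $4\sqrt2$ of the best convex loss. We have not optimized the additive constants. The exact leading constant for exponents below one remains open, and Remark \ref{smallalpha} shows that it has a different form when the exponents are small.

\end{document}
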